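# The lower edge of the spectrum of patterned $XX^T$ matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_A=AA^T$, where $A$ is a $p\times n$ Toeplitz, symmetric Toeplitz, Hankel, circulant, symmetric circulant or reverse circulant matrix, and $p/n\to y\in(0,1)$. Suppose that for each $n$ the input variables are i.i.d., and that the sum of $n$ of them converges in distribution. The empirical spectral distribution of $S_A$ then converges in distribution to a measure which may be random. We determine when the support of this measure is separated from zero.

If the Lévy process of the input has unbounded variation, the support is almost surely $[0,\infty)$. If it has bounded variation and infinitely many jumps, the support is almost surely a compact subset of $(0,\infty)$. In the remaining, sparse, case there is either a gap or an atom at zero. In particular, for inputs in the domain of attraction of an $\alpha$-stable law, the condition number of $A$ has a finite limit in distribution when $\alpha<1$, and diverges when $1\le\alpha\le2$.

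We also consider Toeplitz and Hankel matrices of the same shape with $\mathrm{Ber}(q)$ inputs, where $q\to0$ and $nq\to\infty$. Over every field, the probability that the rows are dependent is asymptotic to the probability that some row is zero.

## 1 Introduction

The *empirical spectral distribution* (ESD) of a $p\times p$ real symmetric random matrix $M$ with eigenvalues $\lambda_1,\dots,\lambda_p$ is
$$\mu_M=\frac1p\sum_{i=1}^p\delta_{\lambda_i},$$
and $\mathbb E\mu_M$ is its *expected* ESD (EESD). We regard $\mu_M$ as a random element of the space of probability measures with the weak topology. A limit in distribution of ESDs will be called a *limiting spectral distribution* (LSD). It need not be deterministic.

Let $S_A=AA^T$, where $A$ is one of the following $p\times n$ matrices, built from an input sequence $\{x_l\}$.

| Toeplitz type | $(i,j)$th entry | Circulant type | $(i,j)$th entry |
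|---|---|---|---|
| $T$ | $x_{i-j}$ | $C$ | $x_{(j-i)\bmod n}$ |
| $T^{(s)}$ | $x_{\lvert i-j\rvert}$ | $C^{(s)}$ | $x_{\operatorname{dist}(i-j,\,n\mathbb Z)}$ |
| $H^{(s)}$ | $x_{i+j}$ | $R^{(s)}$ | $x_{(i+j-2)\bmod n}$ |

Bose, Gangopadhyay and Sen [6] proved that $n^{-1}S_A$ has a non-random LSD when the inputs are i.i.d. with mean zero and variance one. Bose and Sen [7] allowed the law of the inputs to depend on $n$, as it does for sparse matrices. They proved convergence of the EESD, and their simulations indicate that the ESD stays random. These limits are described through their moments, which say little about the spectrum near zero. We study two questions about that part of the spectrum when $p/n\to y\in(0,1)$. The answers are Theorems 2.1 and 2.2.

(a) *Is the LSD separated from zero?* The Marčenko–Pastur law is. Simulations in [6] suggested the same for $S_T$, and the question was raised there. Onatski and Kargin [17] showed that for Gaussian $T$ and $C$ the smallest eigenvalue of $n^{-1}S_A$ tends to zero, and left the question about the LSD open.

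At the other end of the spectrum, Biswas and Sen [5] studied square symmetric Toeplitz matrices with inputs attracted to an $\alpha$-stable law, $\alpha<2$. They found a random LSD whose support is bounded exactly when $\alpha<1$. Sparse square patterned matrices were studied in [3].

We answer the question for every i.i.d. triangular array whose row sums converge in distribution. For finite variance the answer is no. But a gap opens when the limiting Lévy process has bounded variation, unless that process has finitely many jumps and the LSD has an atom at zero. So very heavy tails make these matrices well conditioned. For matrices with i.i.d. entries the opposite happens: centred entries with four moments give a bounded condition number [2], and symmetric entries with tail index $\alpha<2$ do not [9].

The main step is deterministic. If zero belongs to the limiting spectrum, then a slightly squarer matrix with the same diagonals has an *atom* at zero in its LSD (Lemma 3.4). Such an atom can then be excluded by subharmonicity.

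(b) *When is $S_A$ invertible?* A square matrix with i.i.d. $\mathrm{Ber}(q)$ entries becomes invertible at $q=\log n/n$ [4], and for small $q$ above this threshold singularity is mainly caused by zero rows and columns [11, 16]. These proofs use the independence of the rows. We prove the corresponding sharp estimate for the rectangular matrices $T$ and $H^{(s)}$, whose rows are shifts of one sequence. Here the threshold is $q\asymp1/n$. The tool is an inequality of Littlewood–Offord type for the rank of a Toeplitz matrix (Lemma 4.1).

## 2 Main results

**Assumption A.** For each $n$, the inputs $x_l=x_{l,n}$, $l\in\mathbb Z$, are real and i.i.d., and $\sum_{l=1}^n x_{l,n}$ converges in distribution.

The limit is infinitely divisible. Let $\sigma^2$ be its Gaussian variance and $\Pi$ its Lévy measure. We say that the input has *bounded variation* if
$$\sigma=0\quad\text{and}\quad\int\min(|x|,1)\,\Pi(dx)<\infty. \tag{2.1}$$
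For the extreme eigenvalues we shall use the following condition, which implies (2.1):
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\ n\,\mathbb E\big[|x_{0,n}|\mathbf 1_{\{|x_{0,n}|\le\varepsilon\}}\big]=0. \tag{2.2}$$

**Theorem 2.1.** *Let $A$ be any of the six matrices above. Suppose Assumption A holds and $p/n\to y\in(0,1)$. Then $\mu_{S_A}$ converges in distribution to a random probability measure $\mu$, and the following hold.*

*(a) If the input does not have bounded variation, then $\operatorname{supp}\mu=[0,\infty)$ a.s.*

*(b) If the input has bounded variation and $\Pi(\mathbb R)=\infty$, then $\operatorname{supp}\mu$ is a.s. a compact subset of $(0,\infty)$.*

*(c) If $\sigma=0$ and $\Pi(\mathbb R)=\lambda<\infty$, then a.s. $\operatorname{supp}\mu$ is compact, and either $\mu(\{0\})>0$ or $0\notin\operatorname{supp}\mu$. Moreover,*
$$\mathbb P\big(\mu(\{0\})>0\big)=\begin{cases}e^{-\lambda}&\text{for } C \text{ and } R^{(s)},\\ e^{-\lambda/2}&\text{for } C^{(s)},\\ (1+\lambda y)e^{-\lambda}&\text{for } T \text{ and } H^{(s)},\text{ if } y\le 1/2.\end{cases}$$

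*(d) If (2.2) holds, then $(\mu_{S_A},\operatorname{spec}S_A)$ converges in distribution to $(\mu,\operatorname{supp}\mu)$, where compact sets carry the Hausdorff metric.*

Let $\kappa(A)=(\lambda_{\max}(S_A)/\lambda_{\min}(S_A))^{1/2}$ be the condition number.

**Corollary 2.1.** *Let $A$ and $y$ be as in Theorem 2.1. Suppose the inputs are i.i.d. with a fixed non-degenerate law in the domain of attraction of an $\alpha$-stable law. If $0<\alpha<1$, then $\kappa(A)$ converges in distribution to a finite random variable. If $1\le\alpha\le2$, then $\kappa(A)\to\infty$ in probability.*

**Remark 2.1.** The gap in (b) exists for every $y<1$, but the rectangular shape is essential. If $p=n$, $A$ is of Toeplitz type and the input has bounded variation, then $0\in\operatorname{supp}\mu$ a.s. This is proved at the end of Section 3.

**Remark 2.2.** We do not obtain the size of the gap. The asymmetric Hankel and reverse circulant patterns of [7] are not convolutions, and we do not treat them.

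**Theorem 2.2.** *Let $A$ be $T$ or $H^{(s)}$ with i.i.d. $\mathrm{Ber}(q)$ inputs, regarded as a matrix over any field. Suppose $p/n\to y\in(0,1)$, $q\to0$ and $nq\to\infty$. Then*
$$\mathbb P(\operatorname{rank}A<p)=(1+o(1))\,\mathbb P(A\text{ has a zero row})=(1+o(1))(1+pq)(1-q)^n.$$

## 3 Details for the support of the LSD

### 3.1 Preliminaries

Reversing the order of the rows turns $H^{(s)}$ into a copy of $T$, and $R^{(s)}$ into a copy of $C$. After relabelling the inputs, we may therefore write
$$A=(a_{j-i})_{0\le i<p,\ 0\le j<n},\qquad a_m=x_{L(m)},\qquad L(m)=n\,\ell(m/n).$$
Here $\ell(t)$ is $t$, $|t|$, $t\bmod1$ or $\operatorname{dist}(t,\mathbb Z)$. In these four cases let $E=[t_-,t_+]$ be $[-1,1]$, $[0,1]$, $[0,1]$ and $[0,1/2]$ respectively. The letter $K$ denotes constants which may change from line to line.

We recall some consequences of Assumption A [12, Chapter 15]. Suppose $\Pi(\{\pm\varepsilon\})=0$; all truncation levels below are chosen in this way. Then $n\mathbb P(x_0\in\cdot)\to\Pi$ weakly on $\{|x|>\varepsilon\}$, the sequence $n\mathbb E[x_0\mathbf 1_{\{|x_0|\le\varepsilon\}}]$ converges, and
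$$n\mathbb E\big[x_0^2\mathbf 1_{\{|x_0|\le\varepsilon\}}\big]\to\sigma^2+\int_{|x|\le\varepsilon}x^2\,\Pi(dx). \tag{3.1}$$
Also, $n(\mathbb Ee^{\mathrm iux_0}-1)$ converges locally uniformly to the Lévy exponent $\Psi(u)$.

The first lemma applies the circuit counting of [7] to products of traces.

**Lemma 3.1.** *Under Assumption A, $\mu_{S_A}$ converges in distribution.*

*Proof.* Replacing the inputs of modulus greater than $M$ by zero changes $A$ with probability at most $2n\mathbb P(|x_0|>M)$. This is small for large $M$, uniformly in $n$. So we may assume that the inputs are uniformly bounded. Then $n\mathbb Ex_0^j$ converges for each $j\ge1$, to a number of modulus at most $K^j$.

A term of $\operatorname{Tr}S_A^k$ is specified by a starting row and by diagonals $m_1,\dots,m_{2k}$ with $m_1-m_2+\dots-m_{2k}=0$. Up to a uniform $o(1)$, the proportion of admissible starting rows is a continuous function of $(m_i/n)$.

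Expand $\mathbb E\prod_{s=1}^r p^{-1}\operatorname{Tr}S_A^{k_s}$ in this way. Each $m_i$ is $\pm L(m_i)$ plus one of $0,\pm n$. Group the terms according to these choices, and according to the partition which records equalities among the $L(m_i)$. In a group with $b$ distinct indices, every product of inputs has the same expectation $n^{-b}(c+o(1))$. If the $r$ closing conditions hold identically in the $b$ indices, the group gives a convergent Riemann sum. Otherwise it has $O(n^{b-1})$ terms and is negligible.

Thus all joint moments converge. The same count gives $\lim\mathbb E\,p^{-1}\operatorname{Tr}S_A^k\le(Kk)^{2k}$. By Carleman's condition on $[0,\infty)^r$, the measures $\mathbb E\mu_{S_A}^{\otimes r}$ converge weakly for every $r$. This implies the lemma. ∎

**The limit operators.** Let $f=\sum_a c_a\delta_a$ be a complex atomic measure with bounded support and $\|f\|=\sum_a|c_a|<\infty$. Let $I$ and $J$ be bounded intervals, closed on the left and open on the right. For $u$ supported in $I$, define
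$$(\Gamma u)(s)=(f*u)(s)=\sum_a c_a\,u(s-a),\qquad s\in J.$$
This operator has norm at most $\|f\|$ from $\ell^2(I)$ to $\ell^2(J)$, where the intervals carry *counting* measure. The same bound holds from $L^2(I)$ to $L^2(J)$. For the operator theory of such convolutions, see [8].

Let $\mu_f$ be the spectral measure of $\Gamma^*\Gamma$ at $\delta_x\in\ell^2(I)$, averaged over $x$ uniform in $I$. Its moments are
$$\int s^k\,\mu_f(ds)=\sum_{a_1-a_2+\dots-a_{2k}=0}c_{a_1}\bar c_{a_2}\cdots c_{a_{2k-1}}\bar c_{a_{2k}}\,w(a_1,\dots,a_{2k}). \tag{3.2}$$
Here $w$ is the proportion of $x\in I$ for which $x+a_1\in J$, $x+a_1-a_2\in I$, and so on. Let $G$ be any countable subgroup of $\mathbb R$ containing the atoms. We need three properties.

**(P1)** If $\omega$ is a character of $G$ and $|\zeta|=1$, then $\mu_{\zeta\omega f}=\mu_f$. This is immediate from (3.2).

**(P2)** Let $e_\tau(x)=|I|^{-1/2}e^{\mathrm i\tau x}$. The spectral measure of $\Gamma^*\Gamma$ at $e_\tau\in L^2(I)$, averaged over $|\tau|\le\Lambda$, converges weakly to $\mu_f$ as $\Lambda\to\infty$. Indeed, before averaging, its moments are given by (3.2) with the constraint replaced by the factor $e^{-\mathrm i\tau(a_1-a_2+\dots-a_{2k})}$.

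**(P3)** For every real polynomial $Q$,
$$\max_{\operatorname{supp}\mu_f}|Q|=\operatorname*{ess\,sup}_{x}\ \big\|Q(\Gamma^*\Gamma)|_{\ell^2(I\cap(x+G))}\big\|.$$
Indeed, these subspaces are invariant, and for a.e. $x$ the spectral measures of all their basis vectors are carried by $\operatorname{supp}\mu_f$. This gives one inequality, and the other follows from the definition of $\mu_f$.

By (3.2) and (P3), both $\mu_f$ and $\operatorname{supp}\mu_f$ are continuous in $f$ for the norm $\|\cdot\|$.

**Discretisation.** Suppose $f$ has finitely many atoms. Let $G_0$ and $G_1$ be the sets of integer combinations of the atoms whose coefficients add up to $0$ and $1$ respectively. Then $G_0$ is a free abelian group of finite rank, and a *box* in $G_0$ means a box with respect to a fixed basis. We call $f$ *generic* if
$$y\notin G_0\quad\text{and}\quad G_1\cap\{0,\,1,\,-y,\,1-y\}=\emptyset.$$

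Let $\pi_n$ be homomorphisms from the group generated by the atoms to $\mathbb Z$, such that $\pi_n(g)/n\to g$ for every $g$. They can be constructed by rounding on a basis. Let $I_n,J_n$ be integer intervals whose endpoints, divided by $n$, converge to those of $I,J$. Let $\Gamma_n:\ell^2(I_n)\to\ell^2(J_n)$ be convolution by $\sum_a c_a\delta_{\pi_n(a)}$.

Unless otherwise stated, $I=[0,y)$, $J=[0,1)$, $I_n=[0,p)$ and $J_n=[0,n)$.

**Lemma 3.2.** *(i) For any $I$ and $J$, the ESD of $\Gamma_n^*\Gamma_n$ converges to $\mu_f$.*

*(ii) Suppose $f$ is generic, and $\pi_n(1)=n$ if $1\in G_0$. Then $\operatorname{spec}\Gamma_n^*\Gamma_n\to\operatorname{supp}\mu_f$.*

*Proof.* (i) Fix $k$. For large $n$, an alternating sum of $2k$ atoms vanishes if and only if its image under $\pi_n$ does. The proportion of admissible starting points tends to $w$. So the moments converge to (3.2).

(ii) Call $g\in G_0$ *active* at $x\in\mathbb R$ if $x+g\in I$, and call $g\in G_1$ active if $x+g\in J$. Define activity at $i\in\mathbb Z$ in the same way, using $i+\pi_n(g)$, $I_n$ and $J_n$.

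On a fixed finite set of sites, the pattern of active sites is determined by the position of $x$ among the cut points $-g,\ y-g$ for $g\in G_0$, and $-g,\ 1-g$ for $g\in G_1$. By genericity, two cut points can coincide only when $-g=1-g'$ with $g,g'\in G_1$. In that case their discrete counterparts coincide too. So for large $n$ the discrete cut points have the same order and the same ties. Hence *every discrete pattern occurs for a whole interval of $x$*.

Let $M=Q(\Gamma_n^*\Gamma_n)$, extended by zero to $\ell^2(\mathbb Z)$. Write $M=\sum_{g\in F}M_g$, where $F\subset G_0$ is a fixed finite set and $M_g$ is the part of $M$ on the diagonal $\pi_n(g)$. The norms of the $M_g$ are bounded in $n$. For a box $B\subset G_0$, let $P_i$ be the coordinate projection onto $i+\pi_n(B)$. For large $n$,
$$\frac1{|B|}\sum_iP_i=\mathrm{Id},\qquad\frac1{|B|}\sum_iP_iMP_i=\sum_{g\in F}\frac{|B\cap(B+g)|}{|B|}M_g.$$
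Given $\varepsilon>0$, a large enough box therefore gives $\|M\|\le\max_i\|P_iMP_i\|+\varepsilon$.

Each $P_iMP_i$ depends only on the pattern at $i$ on a fixed finite set. So it equals the compression of $Q(\Gamma^*\Gamma)$ to $x+B$, for an interval of $x$. By (P3), $\limsup\|M\|\le\max_{\operatorname{supp}\mu_f}|Q|$. Since $Q$ is arbitrary, this and (i) prove (ii). ∎

Now let $\{(t_j,\xi_j)\}$ be a Poisson process on $E\times\mathbb R$ with intensity $dt\,\Pi(d\xi)$. Under (2.1) we have $\sum_j|\xi_j|<\infty$ a.s., and we put
$$f=\sum_j\xi_j\sum_{a\in(-1,2):\ \ell(a)=t_j}\delta_a. \tag{3.3}$$
Only the atoms in $(-y,1)$ affect $\Gamma$. Let $f^\varepsilon$ be the part of $f$ with $|\xi_j|>\varepsilon$.

Each atom is $\pm t_j$ plus an integer, and $1,t_1,t_2,\dots$ are a.s. rationally independent. An element of $G_1$ has odd total coefficient on the $t_j$, so it has a continuous law. An element of $G_0$ either has a continuous law or is an integer. Thus $f^\varepsilon$ is a.s. generic. For matrices of Toeplitz type the integers are absent, so also $1\notin G_0$ a.s.

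**Lemma 3.3.** *Under (2.1), the limit in Lemma 3.1 has the law of $\mu_f$, with $f$ as in (3.3). Under (2.2), the conclusion of Theorem 2.1(d) holds.*

*Proof.* Let $A^\varepsilon$ retain only the inputs of modulus greater than $\varepsilon$. By Skorokhod's representation, we may assume that their indices $l_j$ satisfy $l_j/n\to t_j$ and that their values tend to $\xi_j$, a.s. Put $\pi_n(1)=n$ and $\pi_n(t_j)=l_j$. Then $(A^\varepsilon)^T$ differs by $o(1)$ in norm from the discretisation of $f^\varepsilon$. By Lemma 3.2, the ESD and the spectrum of $S_{A^\varepsilon}$ converge to $\mu_{f^\varepsilon}$ and its support. As $\varepsilon\to0$, these tend to $\mu_f$ and its support.

It remains to note that
$$\frac1p\mathbb E\operatorname{Tr}(A-A^\varepsilon)(A-A^\varepsilon)^T=n\mathbb E\big[x_0^2\mathbf 1_{\{|x_0|\le\varepsilon\}}\big],\qquad\mathbb E\|A-A^\varepsilon\|\le2n\mathbb E\big[|x_0|\mathbf 1_{\{|x_0|\le\varepsilon\}}\big].$$
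The first quantity bounds the mean square change of the singular values, by the Hoffman–Wielandt inequality. It is negligible by (3.1). The second bounds their largest change, and is negligible under (2.2). ∎

### 3.2 Relation to existing results

#### 3.2.1 Inputs with finite variance

Here $\sigma>0$ and $\Pi=0$, and $\mu$ is the non-random LSD of [6]. Theorem 2.1(a) shows that its support is $[0,\infty)$. This answers the question of [6] left open in [17].

#### 3.2.2 Heavy-tailed inputs

*Proof of Corollary 2.1.* There are constants $m_n$ and $b_n$ such that $(x_l-m_n)/b_n$ satisfies Assumption A with a stable limit. If $\alpha<1$, we can take $m_n=0$. Then (2.2) holds by Karamata's theorem, and $\Pi(\mathbb R)=\infty$. Parts (b) and (d) of Theorem 2.1 give the result.

If $\alpha\ge1$, then (2.1) fails. Centring changes $A$ by a matrix of rank at most one, and so does not affect the LSD. By part (a), $b_n^{-2}\lambda_{\min}(S_A)\to0$ and $b_n^{-2}\lambda_{\max}(S_A)\to\infty$ in probability. ∎

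#### 3.2.3 The EESD

When the hypotheses of [7] also hold, the limit obtained there is $\mathbb E\mu$. This measure does not show the gap. Under (2.1), $\|f\|$ is arbitrarily small with positive probability, so $0\in\operatorname{supp}\mathbb E\mu$.

### 3.3 Proofs

#### 3.3.1 The spectrum of $\Gamma^*\Gamma$ near zero

In the next two lemmas, $I=[0,y)$ and $J=[0,y')$ with $y'>0$, and $f$ may have infinitely many atoms. For $0<h<y'/2$, put
$$I_h=[-h,y+h),\qquad J_h=[h,y'-h),$$
and let $\mu_f^h$ be the measure $\mu_f$ for this pair of intervals.

**Lemma 3.4.** *If $0\in\operatorname{supp}\mu_f$, then $\mu_f^h(\{0\})>0$ for every $h\in(0,y'/2)$.*

The first step of the proof is in the spirit of the method of limit operators [18]. The second counts concentrated functions, as in Landau's density theorem [14].

*Proof.* **Step 1:** (An exact solution) For each $\varepsilon>0$ there is a finitely supported unit vector $u\in\ell^2(I)$ such that $r=\Gamma u$ has norm at most $\varepsilon$. Regard $u$ and $r$ as finite atomic measures. The mean values over $\mathbb R$ of $|\hat u|^2$ and $|\hat r|^2$ are $1$ and at most $\varepsilon^2$. Hence there is a $\tau$ with
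$$\int\big(|\hat u(\tau+\xi)|^2+\varepsilon^{-2}|\hat r(\tau+\xi)|^2\big)\frac{d\xi}{1+\xi^2}<7\,|\hat u(\tau)|^2,$$
because the left side has mean value at most $2\pi$ and the right side has mean value $7$.

Multiply $u$ and $r$ by $e^{-\mathrm i\tau x}/\hat u(\tau)$, and multiply $f$ by $e^{-\mathrm i\tau x}$. Call the results $u_\varepsilon$, $r_\varepsilon$ and $f_\varepsilon$. Then $f_\varepsilon*u_\varepsilon=r_\varepsilon$ on $J$. The measures $u_\varepsilon$ are supported in $[0,y]$, have integral one, and are bounded in the Sobolev space $H^{-1}$. Also $r_\varepsilon\to0$ in $H^{-1}$.

Pass to a subsequence along which $u_\varepsilon$ converges weakly in $H^{-1}$, and the characters $e^{-\mathrm i\tau x}$ converge pointwise on $G$ to a character $\omega$. Then $\|f_\varepsilon-\omega f\|\to0$ by dominated convergence. The limit of $u_\varepsilon$ is supported in $[0,y]$, and is non-zero because its integral is one. Its convolution with $\omega f$ vanishes on $(0,y')$.

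By (P1) we may replace $f$ by $\omega f$. After mollifying, we obtain a non-zero $v\in L^2$, supported in $[-h/2,y+h/2]$, with $f*v=0$ on $(h/2,y'-h/2)$. Let $\mathcal N$ be the kernel of $\Gamma:L^2(I_h)\to L^2(J_h)$. Then
$$v*\psi\in\mathcal N\quad\text{for every }\psi\in L^2\text{ supported in }[-h/2,h/2]. \tag{3.4}$$

**Step 2:** (The kernel has positive density) Let $d$ be a large integer, and put
$$\Lambda=\frac{4d}{h},\qquad W(\xi)=\Big(\frac{\sin(\xi/\Lambda)}{\xi/\Lambda}\Big)^{2d}.$$
If $Q$ is a polynomial of degree less than $d$, then $QW$ is square integrable and has exponential type at most $h/2$. By the Paley–Wiener theorem and (3.4), the functions $\hat vQW$ are the Fourier transforms of a $d$-dimensional subspace $\mathcal N_d\subset\mathcal N$.

Normalise $Q$ by $\max_{[-\Lambda,\Lambda]}|Q|=1$. The averages of $\log|W|$, $\log|Q|$ and $\log|\hat v|$ over $[-\Lambda,\Lambda]$ are all at least $-Kd$, where $K$ depends only on $v$ and $h$:

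- For $W$ this is clear.
- For $Q$, factorise and use that $\frac12\int_{-1}^1\log|x-z|\,dx-\log\max_{|x|\le1}|x-z|$ is bounded below for $z\in\mathbb C$.
- For $\hat v$, use that $\int\big|\log|\hat v(\xi)|\big|(1+\xi^2)^{-1}d\xi<\infty$ for every non-zero compactly supported $v\in L^2$ [13, Chapter III].

Jensen's inequality now gives $\int_{-\Lambda}^{\Lambda}|\hat vQW|^2\ge e^{-Kd}$.

On the other hand, $|Q(\xi)|\le(2|\xi|/\Lambda)^d$ for $|\xi|\ge\Lambda$, by Bernstein's growth inequality. So for $b\ge2$,
$$\int_{|\xi|>b\Lambda}|\hat vQW|^2\le(2/b)^{2d}\,\|\hat v\|_2^2.$$
Fix $b$ large, independently of $d$. Then the Fourier transform of every element of $\mathcal N_d$ has at least half of its squared norm in $[-b\Lambda,b\Lambda]$.

Let $P$ be the projection onto $\mathcal N$. Summing over an orthonormal basis of $\mathcal N_d$, we get
$$\frac1{2b\Lambda}\int_{-b\Lambda}^{b\Lambda}\|Pe_\tau\|^2\,d\tau\ \ge\ \frac{\pi d}{2b\Lambda|I_h|}=\frac{\pi h}{8b|I_h|}.$$
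The left side is the mass at zero of the averaged measure in (P2). Let $d\to\infty$. Since $\{0\}$ is closed, $\mu_f^h(\{0\})\ge\pi h/(8b|I_h|)$. ∎

The next lemma uses subharmonicity in the way introduced by Herman [10].

**Lemma 3.5.** *Let $\chi:G\to\mathbb Z$ be a homomorphism with $\chi(a)\le1$ for every atom $a$ of $f$. Let $f_0$ be the restriction of $f$ to $\{\chi=1\}$. Suppose that*

*(i) distinct atoms of $f_0$ are more than $y$ apart, and*

*(ii) for each $x\in[0,y]$, some atom $a$ of $f_0$ satisfies $x+a\in(0,y')$.*

*Then $0\notin\operatorname{supp}\mu_f$.*

*Proof.* By (i), $f_0$ has finitely many atoms. Let $c>0$ be the smallest modulus of their weights. For small $h$, the vectors $(f_0*\delta_x)|_{J_h}$, $x\in I_h$, are non-zero and have disjoint supports. So $\mu^h_{f_0}$ is carried by $[c^2,\infty)$. We claim that for every $\eta>0$,
$$\int\log(s+\eta)\,\mu_f^h(ds)\ \ge\ \int\log(s+\eta)\,\mu^h_{f_0}(ds). \tag{3.5}$$

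By continuity, it is enough to prove this when $f$ has finitely many atoms. Put $f_\zeta=\sum_ac_a\zeta^{1-\chi(a)}\delta_a$, which equals $f_0$ at $\zeta=0$. By (P1), $\mu^h_{f_\zeta}=\mu_f^h$ when $|\zeta|=1$.

Let $\Gamma_n(\zeta)$ be a discretisation of $f_\zeta$ for the intervals $I_h,J_h$. By the Cauchy–Binet formula, $\det(\Gamma_n(\zeta)^*\Gamma_n(\zeta)+\eta)$ is a sum of squared moduli of polynomials in $\zeta$. Its logarithm is therefore subharmonic, so its value at $0$ is at most its average over $|\zeta|=1$. Divide by the dimension, and apply Lemma 3.2(i) and bounded convergence. This proves (3.5).

The right side of (3.5) is at least $\log c^2$, and $\mu_f^h$ has bounded support. Letting $\eta\to0$ gives $\mu_f^h(\{0\})=0$. Now apply Lemma 3.4. ∎

We return to $J=[0,1)$ and $y<1$.

**Lemma 3.6.** *Suppose $f$ has finitely many atoms, is generic, and $1\notin G_0$. If $0\in\operatorname{supp}\mu_f$, then $\liminf n^{-1}\dim\ker\Gamma_n>0$. In particular, $\mu_f(\{0\})>0$.*

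*Proof.* We may assume that $f\ne0$. Let $0<h\le(1-y)/4$.

**Step 1:** (A finitely supported solution) This is a standard argument for amenable groups; see [15]. Let $P$ be the projection onto the kernel of $\Gamma:\ell^2(I_h)\to\ell^2(J_h)$. Put $k(x)=\langle P\delta_x,\delta_x\rangle$ on $I_h$, and $k=0$ elsewhere. By Lemma 3.4, $\int k>0$.

For a box $B\subset G_0$, let $\partial B$ be the set of $g\in B$ such that $g+a-a'\notin B$ for some atoms $a,a'$. Choose $B$ with $|B|\int k>|\partial B|\,|I_h|$. Integrating over $\mathbb R$ shows that for some $x$,
$$\sum_{g\in B}k(x+g)>\#\big(I_h\cap(x+\partial B)\big).$$
The left side is at most the dimension of the space of restrictions of kernel vectors to $x+B$. So one such restriction $u$ is non-zero and vanishes on $x+\partial B$. By the definition of $\partial B$, this $u$ is itself in the kernel.

**Step 2:** (Letting $h\to0$) Write $z^x$ for $\delta_x$, so that convolution becomes multiplication. Let $\operatorname{ord}$ and $\deg$ denote the smallest and largest exponents, with $\operatorname{ord}0=\infty$ and $\deg0=-\infty$. Then
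$$fu=g+g',\qquad\deg g<h,\qquad\operatorname{ord}g'\ge1-h.$$
Suppose $(\tilde u,\tilde g,\tilde g')$ is another such triple, for the same or a smaller $h$. Then
$$g\tilde u-\tilde gu=\tilde g'u-g'\tilde u.$$
The left side has degree less than $y+2h$, and the right side has order at least $1-2h$. So both vanish, as in the uniqueness proof for Padé approximants. Hence $g/u$ does not depend on $h$.

Fix an atom $a$. Then $z^{-a}g/u$ lies in the fraction field of $\mathbb C[G_0]$, which is a unique factorisation domain. Writing it in lowest terms, we obtain $u_0\ne0$ supported in $G_0$, and $g_0$ and $g_0'=fu_0-g_0$ supported in $G_1$. They do not depend on $h$, and each triple from Step 1 equals $\psi\cdot(u_0,g_0,g_0')$ for some finitely supported $\psi$. Put
$$s_-=\max(-\operatorname{ord}u_0,\ 1-\operatorname{ord}g_0'),\qquad s_+=\min(y-\deg u_0,\ -\deg g_0).$$
Since order and degree are additive, $s_--h\le\operatorname{ord}\psi\le\deg\psi\le s_++h$. As $h$ is arbitrary, $s_-\le s_+$.

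Equality would give one of $y\in G_0$, $1\in G_0$, $0\in G_1$ or $1-y\in G_1$. All are excluded, so $s_-<s_+$.

For large $n$, the translates $z^i\pi_n(u_0)$, with $i/n$ in a fixed compact subinterval of $(s_-,s_+)$, are linearly independent and lie in $\ker\Gamma_n$. This proves the first assertion. The second follows from Lemma 3.2(i). ∎

#### 3.3.2 Proof of Theorem 2.1 and Remark 2.1

*Proof of Theorem 2.1.* The convergence and part (d) are Lemmas 3.1 and 3.3. In parts (b) and (c) we may take $\mu=\mu_f$, with $f$ as in (3.3). Its support lies in $[0,\|f\|^2]$.

**(b)** Almost surely some $t_j$ lies in $(0,1-y)$. Define $\chi(t_j)=1$, and $\chi(1)=\chi(t_i)=0$ for $i\ne j$. The atoms of $f_0$ lie in $t_j+\mathbb Z$ and include $t_j$. So Lemma 3.5 applies with $y'=1$.

**(c)** First let $A$ be of circulant type. With probability $e^{-\lambda|E|}$ there are no Poisson points, and then $\mu=\delta_0$. Otherwise choose any $t_j$, and define $\chi$ as in (b). By periodicity, replacing $J$ by $[0,2)$ multiplies $\Gamma^*\Gamma$ by two. Lemma 3.5 applies with $y'=2$, so there is a gap.

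For matrices of Toeplitz type, the alternative in (c) is Lemma 3.6. It remains to compute the probability for $T$ when $y\le1/2$.

If $(-y,1)$ contains an interval of length greater than one without atoms, then $\Gamma\delta_x=0$ for an interval of $x$. So $\mu(\{0\})>0$. A maximal interval of this kind starts either at $-y$ or at an atom in $(-y,0)$, and there is at most one. Hence this event has probability $e^{-\lambda}+\lambda ye^{-\lambda}$.

Outside this event, all subintervals of $(-y,1)$ without atoms a.s. have length less than one. If there is an atom in $(0,1-y)$, we argue as in (b). If not, there are consecutive atoms $a_1<0$ and $a_2>1-y$, and
$$y\le1-y<a_2-a_1<1.$$
Put $\chi(a_1)=\chi(a_2)=1$, and $\chi=0$ on the other atoms. Both conditions of Lemma 3.5 hold, so there is a gap.

**(a)** Fix $0<\delta<s$ and let $F=[(s-\delta)^2,(s+\delta)^2]$. It is enough to show that $\mu(F)>0$ a.s. As in [17], we use modulated test vectors. Here we need a positive proportion of the frequencies to give approximate singular vectors.

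**Step 1:** (Test vectors) Let $\theta$ be uniform on $\{2\pi k/n:0\le k<n\}$, and let $\mathbb E_\theta$ denote the average over $\theta$ alone. Put $\gamma=s/\sqrt y$, and for $t\in E$ define
$$Z_n^\theta(t)=\sum_{t_-\le l/n\le t}x_le^{-\mathrm il\theta},\qquad z_\gamma(t)=\gamma(t-t_-).$$
We regard a path $z$ as the element $(z,z(t_+))$ of the Hilbert space $\mathcal H=L^2(E)\oplus\mathbb C$.

Let $u_\theta=p^{-1/2}(e^{\mathrm ik\theta})_{0\le k<p}$ and $v_\theta=n^{-1/2}(e^{\mathrm ij\theta})_{0\le j<n}$. Then
$$(A^Tu_\theta)_j=\frac{e^{\mathrm ij\theta}}{\sqrt p}\sum_{m=j-p+1}^{j}a_me^{-\mathrm im\theta},\qquad(Av_\theta)_k=\frac{e^{\mathrm ik\theta}}{\sqrt n}\sum_{m=-k}^{n-1-k}a_me^{\mathrm im\theta}.$$
Each sum splits into at most four pieces on which $L$ is linear. Since $e^{\mathrm in\theta}=1$, each piece is an increment of $Z_n^\theta$ or of its conjugate. An endpoint of such an increment is either an end of $E$, up to one input variable, or moves with $j$ or $k$ and takes each value a bounded number of times.

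If $Z_n^\theta$ were the real function $z_\gamma$, the two sums would be $\gamma y+o(1)$ and $\gamma+o(1)$. Therefore
$$\|A^Tu_\theta-sv_\theta\|+\|Av_\theta-su_\theta\|\le K\|Z_n^\theta-z_\gamma\|_{\mathcal H}+o_P(1), \tag{3.6}$$
where the error term does not depend on $\theta$.

Let $P$ be the spectral projection of $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ for $[s-\delta,s+\delta]$, and let $w_\theta=(u_\theta,v_\theta)/\sqrt2$. If the left side of (3.6) is at most $\delta/2$, then $\|Pw_\theta\|^2\ge3/4$. Also $\mathbb E_\theta[w_\theta w_\theta^*]\le p^{-1}\mathrm{Id}$, because $\mathbb E_\theta[u_\theta u_\theta^*]=p^{-1}\mathrm{Id}$ and $\mathbb E_\theta[v_\theta v_\theta^*]=n^{-1}\mathrm{Id}$.

Put $\Phi(z)=(1-4K\|z-z_\gamma\|_{\mathcal H}/\delta)_+$, with $K$ from (3.6). With probability tending to one,
$$\mu_{S_A}(F)=p^{-1}\operatorname{Tr}P\ \ge\ \tfrac34\,\mathbb E_\theta\Phi(Z_n^\theta). \tag{3.7}$$

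**Step 2:** (The limit of the right side) Let $B$ be a standard complex Brownian motion starting at time $t_-$. Let $\zeta_j$ be uniform on the unit circle. Take these independent of each other and of the Poisson process $\mathcal P=\{(t_j,\xi_j)\}$, and put
$$Z(t)=\sigma B(t)+\sum_{t_j\le t}\zeta_j\xi_j.$$
The series converges because $\sum_j\xi_j^2<\infty$ a.s. We claim that $\mathbb E_\theta\Phi(Z_n^\theta)$ converges in distribution to $\mathbb E[\Phi(Z)\mid\mathcal P]$.

Take independent copies $\theta_1,\dots,\theta_r$ of $\theta$. For each non-zero $m\in\mathbb Z^r$, we have $n\operatorname{dist}(\sum_km_k\theta_k,2\pi\mathbb Z)\to\infty$ in probability. Along any deterministic sequence with this property, the points $(l/n,e^{-\mathrm il\theta_1},\dots,e^{-\mathrm il\theta_r})$ equidistribute, by Weyl's criterion.

So the characteristic function at $b\in\mathbb C^r$ of an increment of $(Z_n^{\theta_k})_{k\le r}$ over $[t,t']$ tends to
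$$\exp\Big\{(t'-t)\,\mathbb E\,\Psi\Big(\operatorname{Re}\sum_{k\le r}\bar b_k\zeta_k\Big)\Big\}.$$
This is the characteristic function for $r$ copies of $Z$ which share $\mathcal P$ and are otherwise independent. The increments are independent, and increments over short intervals are uniformly small in probability. By Aldous's criterion [12, Chapter 16], the processes converge in the Skorokhod space.

The function $\Phi$ is bounded and continuous on that space. Hence the $r$th moment of $\mathbb E_\theta\Phi(Z_n^\theta)$ converges to that of $\mathbb E[\Phi(Z)\mid\mathcal P]$, for every $r$. This proves the claim.

**Step 3:** (Full support) We show that, given $\mathcal P$, the law of $Z$ a.s. has support $\mathcal H$. If $\sigma>0$, this is already true of $\sigma B$, and hence of $Z$.

If $\sigma=0$, then a.s. $\sum_{t_j\in U}|\xi_j|=\infty$ for every open interval $U\subset E$. We use an argument familiar from Bagchi's proof of the universality of the zeta function [1]. Let $h_j=\xi_j(\mathbf 1_{[t_j,t_+]},1)\in\mathcal H$, so that $Z=\sum_j\zeta_jh_j$. Given $\varepsilon>0$, choose $k$ with $\sum_{j>k}\|h_j\|^2<\varepsilon^2$.

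For non-zero $g\in\mathcal H$, the function $t\mapsto\langle(\mathbf 1_{[t,t_+]},1),g\rangle$ is continuous and not identically zero. So $\sum_{j>k}|\langle h_j,g\rangle|=\infty$. By the Hahn–Banach theorem, the convex set of finite sums $\sum_{j>k}b_jh_j$ with $|b_j|\le1$ is dense in $\mathcal H$. Thus any target is within $\varepsilon$ of a sum
$$\sum_{j\le k}h_j+\sum_{k<j\le m}b_jh_j.$$

Replace the $b_j$ by independent unimodular variables with means $b_j$. The mean square change is less than $\varepsilon^2$. So some choice of unimodular coefficients brings the sum within $2\varepsilon$ of the target. The vector $(\zeta_j)_{j\le m}$ is close to this choice with positive probability. Independently, $\|\sum_{j>m}\zeta_jh_j\|\le2\varepsilon$ with probability at least $3/4$. This proves that the support is $\mathcal H$, and so $\mathbb E[\Phi(Z)\mid\mathcal P]>0$ a.s.

Finally, the set of measures which give $F$ mass at least $c$ is closed. By (3.7) and Step 2,
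$$\mathbb P(\mu(F)\ge c)\ \ge\ \mathbb P\big(\tfrac34\mathbb E[\Phi(Z)\mid\mathcal P]>c\big).$$
The right side tends to one as $c\to0$. This completes the proof. ∎

*Proof of Remark 2.1.* For matrices of Toeplitz type, Lemmas 3.1–3.3 hold with the same proofs when $p=n$. By continuity of the support, it is enough to consider $f^\varepsilon$. Suppose that $0\notin\operatorname{supp}\mu_{f^\varepsilon}$.

Since $1\notin G_0$, Lemma 3.2(ii) applies both to $\Gamma_n$ and to its leading principal submatrix of order $n-1$. So both have uniformly bounded inverses for large $n$. By the Schur complement formula, the last diagonal entry of $\Gamma_n^{-1}$ is bounded away from zero.

But $\Gamma_n^{-1}$ is approximated in norm, uniformly in $n$, by matrices $Q(\Gamma_n^*\Gamma_n)\Gamma_n^*$ with $Q$ a polynomial. These have zero diagonal for large $n$, because $0\notin G_1$. This is a contradiction. ∎

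## 4 Details for the rank

### 4.1 Preliminaries

Let $\mathbb K$ be a field. Call a finite sequence *$\rho$-recurrent* if it satisfies throughout a linear recurrence over $\mathbb K$, of order at most $\rho$, whose first and last coefficients are non-zero.

**Observation 1.** Two $\rho$-recurrent sequences on the same interval are equal if they agree at $2\rho$ consecutive places. Indeed, their difference satisfies the product of the two recurrences, and this can be run in both directions.

For a Laurent polynomial $g=\sum_kg_kz^k$, let $\mathsf T(g)=(g_{i-j})_{0\le i,j<\nu}$. The next lemma shows that, whatever the other diagonals are, very few fillings of a short block of diagonals give a rank far below the generic one.

**Lemma 4.1.** *Let $r$ be the rank of $\mathsf T(g+Xz^t)$ over $\mathbb K(X)$. If $\phi_1,\dots,\phi_m\in\mathbb K[z]$ are distinct and have degree less than $w$, then*
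$$\max_i\operatorname{rank}\mathsf T(g+z^t\phi_i)\ \ge\ r-\nu/m-3mw.$$

*Proof.* Let $\mathcal B$ be the block matrix of multiplication by $\mathsf T(g)+X\mathsf T(z^t)$, from $\mathbb K^\nu$-valued polynomials in $X$ of degree less than $m-1$ to those of degree less than $m$. Choose $r$ columns of $\mathsf T(g+Xz^t)$ which are independent over $\mathbb K(X)$. Then $\mathcal B$ is injective on polynomials supported on those coordinates. So $\operatorname{rank}\mathcal B\ge(m-1)r$.

Let $\mathcal V=(\mathsf T(\phi_i^j))_{1\le i\le m,\,0\le j<m}$. This is the Vandermonde matrix $(\phi_i^j)$ acting on $(\mathbb K[z]/z^\nu)^m$. The determinant of $(\phi_i^j)$ is a non-zero polynomial of degree at most $m^2w$. By the Smith normal form, $\dim\ker\mathcal V\le m^2w$.

The $(i,j)$th block of $\mathcal V\mathcal B$ is $\mathsf T(\phi_i^j)\mathsf T(g)+\mathsf T(\phi_i^{j+1})\mathsf T(z^t)$. Outside its first $mw$ rows, it agrees with $\mathsf T((g+z^t\phi_i)\phi_i^j)$. Outside its last $mw$ columns, the latter agrees with $\mathsf T(g+z^t\phi_i)\mathsf T(\phi_i^j)$.

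So, after a change of rank at most $2m^2w$, the $i$th block row of $\mathcal V\mathcal B$ has the left factor $\mathsf T(g+z^t\phi_i)$, for every $i$. Hence
$$\sum_i\operatorname{rank}\mathsf T(g+z^t\phi_i)\ge(m-1)r-3m^2w.$$
Dividing by $m$ proves the lemma. ∎

Reversing the columns gives the same statement for Hankel matrices and antidiagonals.

### 4.2 Proof of Theorem 2.2

We may take $A=(x_{i+j})_{0\le i<p,\,0\le j<n}$. A zero row is a run of $n$ zeros. The first such run either starts at $0$ or follows a one. Since $p\le n$,
$$\mathbb P(A\text{ has a zero row})=(1+(p-1)q)(1-q)^n.$$

Suppose that the rows are dependent and that none is zero. Take a linear relation whose first and last rows are $i$ and $i+\rho$, where $1\le\rho<p$. Then the segment $(x_l)_{i\le l<i+n+\rho}$ is non-zero and $\rho$-recurrent. We show that such a segment exists with probability $o(pq(1-q)^n)$.

**Step 1:** (The case $\rho\le n/8$) Fix $i$ and $\rho$, and four disjoint windows of length $2\rho$ in the segment. Let $j$ be the smallest number of ones in any of them. By Observation 1, $j\ge1$, and a window which attains $j$ determines the segment. The segment has at least $4j$ ones. With $\vartheta=q/(1-q)$, the probability is therefore at most
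$$4(1-q)^{n+\rho}\sum_{j\ge1}\binom{2\rho}{j}\vartheta^{4j}\le8\rho\,\vartheta^4e^{-q\rho/2}(1-q)^n$$
for small $q$. Summing over $i$ and $\rho$ gives $O(pq^2)(1-q)^n$, which is negligible.

**Step 2:** (Blocks, for $\rho>n/8$) Fix $c\in(0,1/8]$ such that $n-p\ge cn$ for large $n$. Choose an integer $m\ge40/c$, and then $\delta>0$ with $3m\delta\le c/40$. Cut the index set into blocks of length $w=\lfloor\delta n\rfloor$. With these choices, the loss in Lemma 4.1 is at most $cn/20$ whenever $\nu\le n$.

The segment contains $2M$ consecutive blocks with $2Mw\ge n+\rho-3w$. Put $R=\lceil\rho/w\rceil$ and $D=2M-2R$. Then
$$(2M-R)w\ge n-4w,\qquad Dw\ge cn/2. \tag{4.1}$$
The number of choices of these blocks and of $R$ is bounded in $n$. Fix one, and label the blocks $0,\dots,2M-1$. Let $\mathcal E$ be the event that the input on these blocks is $Rw$-recurrent. It is enough to prove that $\mathbb P(\mathcal E)=o((1-q)^n)$.

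Let $\nu=Mw$. On $\mathcal E$, the $\nu\times\nu$ Hankel matrix formed from these inputs has rank at most
$$Rw=\nu-Dw/2. \tag{4.2}$$

Call a block *heavy* if it has at least $\eta nq$ ones, and *light* otherwise. The constant $\eta>0$ is chosen in Step 4. Any specified heavy filling of a block has probability at most $\beta=q^{\eta nq}$. Since $q\to0$, we have $\beta\le e^{-2nq}$ for large $n$.

**Step 3:** (Three restrictions on heavy blocks) Let $d=\lfloor D/3\rfloor$. We show that each of the following occurs together with $\mathcal E$ with probability $O(\beta)$.

*(i) One of the first $D$ or last $D$ blocks is heavy.* Condition on the $2R$ blocks at the opposite end. By Observation 1, at most one filling of the given block is compatible with $\mathcal E$.

*(ii) A block $b$ with $M-d\le b<M+d$ is heavy.* Condition on all the other blocks. The antidiagonal $t=bw$ has at least $\nu-dw$ entries. If we put an indeterminate on it, the rank is at least
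$$\nu-dw\ge Rw+cn/12,$$
as one sees from the leading coefficient of a minor. By Lemma 4.1 and (4.2), fewer than $m$ fillings of the block are compatible with $\mathcal E$.

*(iii) Two blocks $b$ and $b+M$ are both heavy.* Condition on the other blocks. The antidiagonals $bw$ and $bw+\nu$ together form a permutation matrix. If we put indeterminates $X$ and $X'$ on them, the rank is $\nu$.

Apply Lemma 4.1 over $\mathbb K(X')$. With fewer than $m$ exceptions, every filling of block $b$ leaves rank at least $\nu-cn/20$. For each such filling, apply the lemma again over $\mathbb K$. With fewer than $m$ exceptions, every filling of block $b+M$ leaves rank at least $\nu-cn/10>Rw$. So for each $b$ the probability is at most $2m\beta$.

**Step 4:** (Too many light blocks) Suppose that none of (i)–(iii) occurs. If $D\ge M$, all blocks are light, and their total length is at least $n+cn-3w$.

If $D<M$, each of the $M$ pairs $\{b,b+M\}$ contains a light block. The $2d$ pairs with $b<d$ or $b\ge M-d$ contain two, by (i) and (ii). So the number of light blocks is at least
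$$M+2d\ge(2M-R)+D/6-2.$$

By (4.1) and the choice of $\delta$, in both cases the light blocks have total length at least $(1+c/20)n$. They contain at most $2M\eta nq$ ones, and $M$ is bounded in $n$. For small enough $\eta$, Chernoff's bound and a union bound over sets of blocks show that this has probability $O(e^{-(1+c/30)nq})$.

Thus $\mathbb P(\mathcal E)=O(e^{-(1+c/30)nq})$. Since $(1-q)^n=e^{-(1+o(1))nq}$ and $nq\to\infty$, the proof is complete. ∎

### 4.3 Application to sparse inputs

We now combine the two theorems for the sparse model of [7].

**Result 4.1.** Let $A$ be $T$ or $H^{(s)}$ with real $\mathrm{Ber}(\lambda/n)$ inputs, where $\lambda>0$, and let $p/n\to y\in(0,1)$. Then $\mathbb P(S_A\text{ is singular})$ converges to
$$P(\lambda,y):=\mathbb P(\mu(\{0\})>0)\in(0,1).$$
Conditionally on $S_A$ being invertible, $\kappa(A)$ converges in distribution to a finite random variable. We have $P(\lambda,y)=(1+\lambda y)e^{-\lambda}$ if and only if $y\le1/2$. For every $y<1$,
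$$P(\lambda,y)=(1+o(1))(1+\lambda y)e^{-\lambda}\quad\text{as }\lambda\to\infty.$$

*Proof.* Use the coupling in Lemma 3.3, under which $A^T=\Gamma_n$ for large $n$. If $0\notin\operatorname{supp}\mu_f$, the extreme eigenvalues converge to positive limits, by Lemma 3.2(ii). If $0\in\operatorname{supp}\mu_f$, then $S_A$ is eventually singular, by Lemma 3.6. The first case occurs whenever there is an atom in $(0,1-y)$, and the second whenever $f=0$. This proves the first two assertions.

The formula for $y\le1/2$ is Theorem 2.1(c). Now let $y>1/2$. With positive probability, $f=z^a(1+z^\Delta)$, where
$$1/2<\Delta<y\quad\text{and}\quad0<-a<\min(y-\Delta,\,2\Delta-1).$$
Then every subinterval of $(-y,1)$ of length one contains an atom. But for $0<s<-a$, the vector $u=z^s(1-z^\Delta)$ is supported in $I$, and $fu=z^{s+a}(1-z^{2\Delta})$ vanishes on $J$. So $\mu_f$ has an atom at zero, and $P(\lambda,y)>(1+\lambda y)e^{-\lambda}$.

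For the last assertion, take any $\lambda_k\to\infty$ and apply Theorem 2.2 with $q=\lambda_k/n_k$, where $n_k\to\infty$ sufficiently fast. ∎
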